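# Approximate (Null-)Controllability of Markov Switch Systems with a Moving Control Matrix Is $\Pi^0_2$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear systems switched by a two-state Markov chain $\gamma$, with a control matrix solving $dB_t=\beta(\gamma_t)B_t\,dt$. Goreac and Martinez obtained computable invariance conditions for scalar $\beta$. We show that no computable criterion exists when $\beta$ is a matrix. For rational data and any fixed rational horizon, approximate null-controllability and approximate controllability are complete for the level $\Pi^0_2$ of the arithmetical hierarchy. They are therefore undecidable even with an oracle for the halting problem. The lower bound holds in a fixed (large) dimension, with several inputs and no multiplicative noise. In the systems constructed, $B_t$ has constant rank and every trajectory of the mode gives a controllable deterministic system. We also give an example in dimension seven with a positive minimal time.

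## 1 Introduction

A Markov switch system is a piecewise deterministic process in the sense of [6]. It consists of an uncontrolled mode $\gamma$, which jumps at random times, and a state $X$, which solves a linear equation with coefficients depending on the mode. One asks whether an adapted control can bring $X_T$ arbitrarily close, in mean square, to zero or to a prescribed random target. This paper is about the limits of the algebraic answers to that question.

Our starting point is the model of Goreac and Martinez [12], which is motivated by gene networks and commodity prices. The control acts through a predictable matrix $B_t$. For their explicit conditions, they assume that $B_t$ solves a linear equation with a scalar, mode-dependent gain, and they present this as a way to simplify the exposition and avoid rank conditions. With a scalar gain, the history of the mode changes the strength of the actuators. With a matrix gain, it also changes their directions. The rank of $B_t$ is still constant and the system is still described by finitely many matrices, so one could expect an invariance criterion to survive.

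Such criteria exist in many neighbouring settings. For deterministic systems, there are the tests of Kalman and Hautus. For Brownian noise with constant coefficients, approximate controllability is characterized by invariant subspaces in [3] and [8]. Lü and Wang [14] recently gave finite rank tests for both the approximate and the exact notions. For switch systems, [12] gives necessary conditions, a sufficient one, and equivalent criteria in two special cases. Goreac, Grosu and Rotenstein [11] obtain a complete criterion, independent of the horizon, for finitely many modes, constant $B$ and a bounded number of jumps. Exact null-controllability and reachable directions are studied in [9] and [10].

On the negative side, many deterministic control problems are undecidable; see the survey [2], as well as [16] and [19] for continuous-time linear dynamics. The encoding of Diophantine equations by real functions and differential equations goes back to Richardson [17] and Adler [1], and we use this idea. These works do not concern the controllability of a linear system by unconstrained, adapted controls.

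We prove that the scalar hypothesis of [12] cannot be removed. We construct one pair of drift matrices and one pair of gain matrices for which the initial position of a single actuator encodes an arbitrary program. If the program prints infinitely many integers, the system is approximately controllable in every time. Otherwise, it is not approximately null-controllable in any time. This lower bound is optimal, because the definition of controllability ("for every $\varepsilon$ there is a control") supplies the matching upper bound.

Section 2 describes the model, recalls the duality theorem of [12] and treats scalar gains for comparison. In Section 3 we build systems whose only possible obstruction to controllability is an explicit stochastic exponential (Proposition 2). They already give a positive minimal time (Example 1). Section 4 contains the main results, Theorems 2 and 3. There we make the second moment of this exponential infinite exactly when an exponential Diophantine equation has infinitely many solutions. Section 5 lists some questions left open.

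## 2 A Switch Model with a Moving Control Matrix

### 2.1 The Model

The mode takes its values in $E=\{0,1\}$ and starts from $\gamma_0\in E$. It changes at the jump times $T_1<T_2<\cdots$ of a Poisson process $N$ of rate one. We use the natural filtration $(\mathcal F_t)$ and write $\sigma_t=(-1)^{\gamma_t}$. Trajectories of the mode are understood to have finitely many jumps in bounded time.

Given $A(i),\beta(i)\in\mathbb R^{n\times n}$ and $B^0\in\mathbb R^{n\times d}$, we consider

$$
dX_t=\left[A(\gamma_t)X_t+B_tu_t\right]dt,\qquad dB_t=\beta(\gamma_t)B_t\,dt,\qquad B_0=B^0. \tag{1}
$$

A control is admissible if it is progressively measurable and $\mathbb E\int_0^T|u_t|^2dt<\infty$. The process $B$ is predictable and bounded on $[0,T]$. Hence (1) belongs to the general model of [12, Section 2.2], with no multiplicative noise.

**Definition 1.** The system (1) is *approximately controllable* in time $T$ if $\inf_u\mathbb E|X_T-\xi|^2=0$ for all $\gamma_0\in E$, $X_0\in\mathbb R^n$ and $\xi\in\mathbb L^2(\mathcal F_T;\mathbb R^n)$. It is *approximately null-controllable* in time $T$ if this holds for $\xi=0$.

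### 2.2 Duality and Scalar Gains

The dual equation is

$$
dY_t=-A^*(\gamma_t)Y_t\,dt+v_t\,(dN_t-dt),\qquad Y_0\in\mathbb R^n, \tag{2}
$$

where $v$ is predictable and square integrable. Its solutions have bounded trajectories on $[0,T]$, and $Y_T\in\mathbb L^2$. We call a solution *invisible* if $B_t^*Y_t=0$ a.e. Here and below, "a.e." refers to $\mathbb P\otimes Leb$ on $\Omega\times[0,T]$.

**Theorem 1** ([12, Theorem 2]). *The system (1) is approximately controllable in time $T$ if and only if, for both initial modes, every invisible solution vanishes. It is approximately null-controllable in time $T$ if and only if, for both initial modes, every invisible solution has $Y_0=0$.*

Let $Y_t^+=Y_{t-}+v_t$ be the value that $Y$ takes if a jump occurs at time $t$. Between jumps,

$$
\dot Y=-A^*(\gamma)Y+Y-Y^+. \tag{3}
$$

We use two standard facts.

**(F1)** An identity between predictable processes holds a.e. if and only if, almost surely, it holds at all jump times in $[0,T]$. Indeed, $\mathbb E\int 1_O\,dN=\mathbb E\int 1_O\,dt$ for every predictable set $O$.

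**(F2)** If a process with differential $f\,dt+v\,(dN-dt)$ vanishes a.e., then $f=0$ a.e. Indeed, by right-continuity it has no jumps on $[0,T)$, so $v=0$ a.e. by (F1).

The following stationary version of the recursion in [11] is included only for comparison.

**Proposition 1.** *Assume that $\beta(0)$ and $\beta(1)$ are multiples of the identity. For $i\in E$, set*

$$
V_i^0=\operatorname{Ker}(B^0)^*,\qquad V_i^{k+1}=\{y\in V_i^k:\ A^*(i)y\in V_0^k+V_1^k\}.
$$

*For every $T>0$, both properties in Definition 1 are equivalent to $V_0^{2n}=V_1^{2n}=\{0\}$.*

*Proof.* The recursion is stationary from step $2n$ on; write $V_i=V_i^{2n}$. An invisible solution satisfies $Y_t\in V^0_{\gamma_t}$ on $[0,T)$. If $Y_t\in V^k_{\gamma_t}$ on $[0,T)$, then $\dot Y\in V^k_\gamma$ a.e., and $Y^+\in V^k_{1-\gamma}$ a.e. by (F1). By (3) and right-continuity, $Y_t\in V^{k+1}_{\gamma_t}$ on $[0,T)$. This proves sufficiency.

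Conversely, choose linear maps $K_i:V_i\to V_{1-i}$ such that $(A^*(i)+K_i)V_i\subset V_i$. The feedback $Y_t^+=K_{\gamma_{t-}}Y_{t-}$ gives an invisible solution from any point of $V_{\gamma_0}$. ∎

**Remark 1.** Take the matrices $A(0),A(1),B^0$ of [12, Example 3] and drop the multiplicative noise. Both modes satisfy Kalman's condition, yet $V_0=\operatorname{span}(e_3)$ and $V_1=\operatorname{span}(e_2)$. Thus the mode-by-mode test of [12, Criterion 4] needs an additional hypothesis, such as the commutation condition used in its proof or the bound on the number of jumps in [11].

## 3 Systems with an Explicit Dual Solution

Let $z$ solve $\dot z=G(\gamma)z$ in $\mathbb R^m$, starting from a given $z_0$. Let $F_t$ and $H_t$ be two fixed linear forms in $z_t$, and define $\Gamma\in\mathbb R^{2\times m}$ by $\Gamma z_t=(-F_t,H_t)^*$. Put

$$
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad e_1=\begin{pmatrix}1\\0\end{pmatrix}.
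$$

On $\mathbb R^2\times\mathbb R\times\mathbb R^m\times\mathbb R^m$, with $d=m+1$ inputs, we take

$$
A(i)=\begin{pmatrix}(-1)^iJ&0&0&0\\0&0&0&0\\0&0&0&I\\0&0&0&0\end{pmatrix},\quad
\beta(i)=\begin{pmatrix}(-1)^iJ&i\,e_1&(1-i)\Gamma&0\\0&0&0&0\\0&0&G(i)&0\\0&0&0&0\end{pmatrix},\quad
B^0=\begin{pmatrix}0&0\\1&0\\z_0&0\\0&I\end{pmatrix}. \tag{4}
$$

The matrix $B_t$ has rank $d$, and only its first column moves. This column is $(h_t,1,z_t,0)$, where

$$
\dot h=\sigma Jh+g,\qquad h_0=0,\qquad g=\begin{cases}(-F,H)^*&\text{in mode }0,\\ (1,0)^*&\text{in mode }1.\end{cases}
$$

We work under the following assumption.

**(H)** On every trajectory, $H$ has finitely many zeros in $[0,T]$, and $\theta=F/H$ extends to a Lipschitz function on $[0,T]$.

The Lipschitz constant may depend on the trajectory. We denote by $\dot\theta$ the left derivative, set to zero at the zeros of $H$. It is predictable. Define

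$$
\mathcal E_t=(-1)^{N_t}\exp\left(\int_0^t(1+\theta_s)\,ds\right)\prod_{j:\ T_j\le t,\ \gamma_{T_j}=1}\left(1+\theta_{T_j}^2+\dot\theta_{T_j}\right). \tag{5}
$$

We split a dual solution as $Y=(\Xi,\eta,Z,Z')$, with $\Xi=(\Xi^1,\Xi^2)$. We set $y=\Xi^1$ in mode $0$ and $y=\Xi^2$ in mode $1$.

**Proposition 2.** *Under (H), the system (1) with coefficients (4) has the following properties.*

*(i) Every invisible solution satisfies $y_t=y_0\mathcal E_t$ on $[0,T]$, almost surely. It vanishes if $y_0=0$.*

*(ii) If $\mathbb E[\mathcal E_T^2]=\infty$ for both initial modes, the system is approximately controllable in time $T$.*

*(iii) If $|\theta|+|\dot\theta|$ is bounded on $[0,T]$ by a deterministic constant, the system is not approximately null-controllable in time $T$.*

*Proof.* **Step 1.** The drift in (2) is $(\sigma J\Xi,0,0,-Z)$. Invisibility means that

$$
Z'=0,\qquad \langle h,\Xi\rangle+\eta+\langle z,Z\rangle=0.
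$$

By (F2), the first identity gives $Z=0$. Since $J^*=-J$, the drift of $\langle h,\Xi\rangle+\eta$ is $\langle g,\Xi\rangle$. A second use of (F2) gives $\langle g,\Xi\rangle=0$, that is,

$$
\Xi=(y,\theta y)\ \text{ in mode }0,\qquad \Xi=(0,y)\ \text{ in mode }1. \tag{6}
$$

Conversely, if $\Xi$ solves the first block of (2) and satisfies (6), then $(\Xi,-\langle h,\Xi\rangle,0,0)$ is an invisible solution.

**Step 2.** By right-continuity, (6) holds at the jump times. By (F1), we have a.e. $\Xi^{1,+}=0$ in mode $0$ and $\Xi^{2,+}=\theta\,\Xi^{1,+}$ in mode $1$.

In mode $0$, equation (3) reads

$$
\dot y=\theta y+y,\qquad \frac{d}{dt}(\theta y)=-y+\theta y-\Xi^{2,+}.
$$

In mode $1$, it reads

$$
0=-y-\Xi^{1,+},\qquad \dot y=y-\Xi^{2,+}.
$$

Therefore, a.e.,

$$
\dot y=(1+\theta)y,\qquad
\Xi_t^+=\begin{cases}\left(0,\,-(1+\theta_t^2+\dot\theta_t)\,y_{t-}\right)&\text{if }\gamma_{t-}=0,\\[2pt] \left(-y_{t-},\,-\theta_ty_{t-}\right)&\text{if }\gamma_{t-}=1.\end{cases} \tag{7}
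$$

By (F1), the formula for $\Xi^+$ holds at the jump times. This gives $y=y_0\mathcal E$. By Step 1, $Y$ vanishes when $y$ does, which proves (i). Since $y_T\in\mathbb L^2$, assertion (ii) follows from Theorem 1.

**Step 3.** Under the assumption of (iii), $\sup_{t\le T}|\mathcal E_t|\le c^{1+N_T}$ for a constant $c$, and this bound is square integrable. Put $y=\mathcal E$, and define $\Xi$ and $\Xi^+$ by (6) and (7). The computation of Step 2 shows that $\Xi$ solves the first block of (2), with the square integrable, predictable integrand $\Xi_t^+-\Xi_{t-}$. Step 1 then gives an invisible solution with $Y_0\ne0$. ∎

**Remark 2.** Suppose that, between jumps, $F$ and $H$ are polynomials in $t$ with $H\not\equiv0$. Then, for each fixed trajectory of the mode, the resulting deterministic system is controllable on every interval of positive length.

To see this, let $\dot Y=-A^*(\gamma)Y$ and $B^*Y=0$ on a subinterval without jumps. As in Step 1, we get $Y=(\Xi,-\langle h,\Xi\rangle,0,0)$ with $\dot\Xi=\sigma J\Xi$ and $\langle g,\Xi\rangle=0$. In mode $1$, this forces $\Xi=0$. In mode $0$, a nonzero $\Xi$ would give an identity $F(t)\cos(t-t_0)+H(t)\sin(t-t_0)=0$. By analytic continuation, the polynomial $H$ would have infinitely many roots. Hence $Y=0$.

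Unlike in Proposition 1, controllability can now depend on the horizon.

**Example 1.** Take $z_t=(1,1-t)$, $F=1$ and $H=1-t$, so that $n=7$ and $d=3$. This system is approximately null-controllable in time $T$ if and only if $T\ge1$.

For $T<1$, apply Proposition 2(iii). For $T\ge1$, apply Proposition 2(i) on each $[0,T']$ with $T'<1$. On the event $\{T_1>1\}$, it gives $y_t=y_0e^t/(1-t)$ for $t<1$. Since $Y$ has bounded trajectories, $y_0=0$, and hence $Y_0=0$.

The same argument applies to $F=1$ and $H=f^2$, where $f$ solves a linear differential equation with constant coefficients and $f(0)\neq0$. The system is then approximately null-controllable in time $T$ exactly when $f$ has a zero in $[0,T]$. This is the bounded continuous Skolem problem studied in [5].

## 4 A Universal Example and the Exact Complexity

Let $(W_q)_{q\in\mathbb N}$ be the standard list of the recursively enumerable subsets of $\mathbb N=\{0,1,\dots\}$. A property is $\Pi^0_2$ if it can be written as $\forall j\,\exists k\,\mathcal R$ with $\mathcal R$ decidable. It is $\Pi_2^0$-complete if, moreover, every $\Pi^0_2$ property reduces to it by a computable map. The property "$W_q$ is infinite" is $\Pi^0_2$-complete [18, Chapter IV].

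**Theorem 2.** *There exist $n,d$, integer matrices $A(0),A(1),\beta(0),\beta(1)$ and a matrix $B^0(q)$ with entries in $\mathbb Z[q]$ such that, for every $q\in\mathbb N$, the system (1) has the following properties.*

*(i) The matrix $B_t$ has rank $d$, and only its first column depends on $t$ or $q$. For each trajectory of the mode, the deterministic system is controllable on every interval of positive length.*

*(ii) If $W_q$ is finite, the system is not approximately null-controllable in any time $T>0$.*

*(iii) If $W_q$ is infinite, the system is approximately controllable in every time $T>0$.*

**Theorem 3.** *Fix a rational $T>0$. For systems (1) with rational matrices, approximate null-controllability in time $T$ and approximate controllability in time $T$ are both $\Pi^0_2$-complete.*

We will choose $\theta$ in Proposition 2 to be very large when the trajectory of the mode describes a large solution of an equation attached to $W_q$. Such trajectories are rare, but the exponential in (5) outweighs their small probability.

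### 4.1 An Arithmetic Test on Continuous Functions

Matiyasevich [15] proved that every recursively enumerable relation has a singlefold exponential Diophantine representation in which the only exponential is $2^x$; see also [13]. Singlefold means that the values of the unknowns are unique when they exist. We apply this to the relation $k_1\in W_q$, name the exponents by new unknowns, and sum the squares of the equations. We obtain an integer polynomial $D$, of degree $\delta\ge1$, such that for every $q$ the equation

$$
D\left(q,k_1,\dots,k_p,2^{k_1},\dots,2^{k_p}\right)=0 \tag{8}
$$

has exactly $\operatorname{card}(W_q)$ solutions $k\in\mathbb N^p$.

Let $r=5p$ and $w=(w_{i1},\dots,w_{i5})_{i\le p}\in C([0,1];\mathbb R^r)$. Define

$$
a_i=w_{i1}(1)^2,\qquad \psi_i(s)=1+\int_0^sw_{i2},\qquad b_i=\psi_i(1),
$$

$$
\phi_i(s)=w_{i3}(1)+s\,w_{i4}(1)+\int_0^s\!\!\int_0^{s'}w_{i5}.
$$

Let $\mathcal L\phi=-(s(1-s)\phi')'$ be the Legendre operator, and let $\|\cdot\|$ be the norm of $\mathbb L^2(0,1)$. We set

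$$
R_q=D(q,a,b)^2+\sum_{i=1}^p\Big[\|(1+s)\psi_i'-a_i\psi_i\|^2+\|\mathcal L\phi_i-a_i(a_i+1)\phi_i\|^2+\left(\|\phi_i\|^2-1\right)^2\Big],
$$

$$
S=1+|a|^2+|b|^2,\qquad \rho_q(w)=\frac{S}{1+R_qS^{\delta+2}}.
$$

The terms in $\phi_i$ test whether $a_i$ is an integer. The term in $\psi_i$ tests whether $b_i=2^{a_i}$.

By a *polynomial expression* in $w$ we mean one obtained from rational constants, the variable $s$ and the components of $w$ by finitely many sums, products, integrations $f\mapsto\int_0^sf$ and evaluations $f\mapsto f(1)$. The numbers $a_i,b_i,S,R_q$ are of this kind, and $R_q$ depends polynomially on $q$. We write $\|w\|_{C^1}$ for the largest of the uniform norms of the components of $w$ and $w'$.

**Proposition 3.** *There is an integer $\kappa\ge2$, independent of $q$, such that the following holds for every $q$.*

*(i) There is a constant $s_q$ such that, whenever $\rho_q(w)\ge s_q$, the point $(a,b)$ is within $1/4$ of $(k,2^k)$ for some solution $k$ of (8). In particular, $\rho_q$ is bounded if $W_q$ is finite.*

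*(ii) If $W_q$ is infinite, there are arbitrarily large integers $M$ and functions $\hat w$ with $\|\hat w\|_{C^1}\le M$ such that*

$$
\|w-\hat w\|_\infty\le 1/M\quad\Longrightarrow\quad\rho_q(w)\ge M^{1/\kappa}.
$$

*Proof.* The constants in $O(\cdot)$ may depend on $q$.

(i) If $\rho_q\ge s_q\ge1$, then $S\ge s_q$ and $\varepsilon:=\sqrt{R_q}\le S^{-(\delta+1)/2}$. For $s_q$ large, this gives $\|\phi_i\|\ge1/2$.

The operator $\mathcal L$ is symmetric on $C^2[0,1]$. The normalized Legendre polynomials on $[0,1]$ form an orthonormal basis of eigenfunctions, with eigenvalues $k(k+1)$. By Parseval's identity, some $k_i\in\mathbb N$ satisfies

$$
|a_i(a_i+1)-k_i(k_i+1)|\le2\varepsilon.
$$

Since $a_i\ge0$, it follows that $|a_i-k_i|\le2\varepsilon$. Integrating the derivative of $(1+s)^{-a_i}\psi_i$ gives $|2^{-a_i}b_i-1|\le\varepsilon$. Therefore

$$
|(a,b)-(k,2^k)|=O(\varepsilon\sqrt S)=O(S^{-\delta/2}).
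$$

The gradient of $D(q,\cdot)$ is $O(S^{(\delta-1)/2})$ between these two points, so $D(q,k,2^k)=O(S^{-1/2})$. For $s_q$ large, this integer is zero and the distance is at most $1/4$. The last assertion follows from $\rho_q\le S$.

(ii) Let $k$ be a solution for which $K=\max_i2^{k_i}$ is large. Choose $\hat w$, with $\hat w_{i1},\hat w_{i3},\hat w_{i4}$ constant, so that $a_i=k_i$, $\psi_i=(1+s)^{k_i}$, and $\phi_i$ is the normalized Legendre polynomial of degree $k_i$. Then $R_q(\hat w)=0$ and $S(\hat w)\ge K^2$. By Markov's inequality for polynomials, $\phi_i$ and its first three derivatives are bounded by a fixed power of $k_i+2$. Thus $\|\hat w\|_{C^1}\le K^2$ for large $K$.

Let $\kappa_0$ bound the degrees in $w$ of $S$ and $R_qS^{\delta+2}$, for all $q$. On the ball $\|w\|_\infty\le2K^2$, both have Lipschitz constant $O(K^{2\kappa_0})$. Take $\kappa=2\kappa_0+1$ and $M=K^\kappa$. If $\|w-\hat w\|_\infty\le1/M$ and $K$ is large, then $S(w)\ge K^2-1$ and $R_qS^{\delta+2}(w)\le1$. Hence $\rho_q(w)\ge K$. ∎

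### 4.2 Reading Functions from the Mode

We now extract the $r$ functions $w_j$ from one scalar path. Call the integers $-2r,\dots,2r+1$ *levels*. By interpolation, we choose rational polynomials $\Lambda_1,\dots,\Lambda_{2r+1}$ as follows.

- For $j\le2r$, $\Lambda_j(\pm j)=\pm1$, and $\Lambda_j$ vanishes at the other levels.
- $\Lambda_{2r+1}$ is a square, equals $1$ at $2r+1$, and vanishes at the other levels.

Fix an even integer $\ell$ larger than all their degrees. For a Lipschitz path $x$ on $[0,1]$ with $x(0)=0$ and $x(1)\ne0$, put

$$
U_j(s)=\int_0^s\Lambda_j\!\left(\frac{x(s')}{x(1)}\right)ds',\qquad w_j[x](s)=\frac{U_j(s)+U_{r+j}(1)}{U_{2r+1}(1)}\quad(1\le j\le r).
$$

The denominator is positive, because $x/x(1)$ is continuous and takes every value in $[0,1]$. The next result is a quantitative form of the chattering argument of relaxed control.

**Proposition 4.** *Let $M$ be a sufficiently large integer and let $\|\hat w\|_{C^1}\le M$. There is a $\frac12$-Lipschitz path $\hat x$, starting from $0$, such that every Lipschitz path $x$ with $x(0)=0$ and $\|x-\hat x\|_\infty\le M^{-19}$ satisfies $x(1)\neq0$ and*

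$$
\|w[x]-\hat w\|_\infty\le1/M,\qquad x(1)^\ell\,U_{2r+1}(1)\ge M^{-13\ell-3}.
$$

*Proof.* For $j\le r$, set

$$
\hat U_j(s)=\frac{\hat w_j(s)-\hat w_j(0)}{M^{2}},\qquad \hat U_{r+j}(s)=\frac{s\,\hat w_j(0)}{M^2},\qquad \hat U_{2r+1}(s)=\frac s{M^2}.
$$

For large $M$, we have $\sum_j|\hat U_j'|\le1$. Divide $[0,1]$ into $M^6$ equal cells, and define a step function $\chi$ as follows. If $\hat U_j$ has increment $\tau_j$ on a cell, then $\chi$ spends an interval of length $|\tau_j|$ of that cell at the level $j\operatorname{sign}\tau_j$. It spends the rest of the cell at level $0$. Then, uniformly in $s$,

$$
\int_0^s\Lambda_j(\chi)=\hat U_j(s)+O(M^{-6}).
$$

Extend $\chi$ by $0$ on $s<0$ and reset it to $1$ on $[1-M^{-12},1]$. Let $\bar\chi(s)$ be its mean over $[s-M^{-12},s]$. Then $\bar\chi(0)=0$, $\bar\chi(1)=1$ and $|\bar\chi|\le2r+1$. The function $\bar\chi$ is $O(M^{12})$-Lipschitz, and it differs from the original $\chi$ on a set of measure $O(M^{-6})$.

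Take $\hat x=M^{-13}\bar\chi$. For $x$ as in the statement, $M^{13}x(1)=1+O(M^{-6})$ and $x/x(1)=\bar\chi+O(M^{-6})$. Hence $U_j=\hat U_j+O(M^{-6})$, and so $w[x]=\hat w+O(M^{-3})$. Both estimates follow for large $M$. ∎

These quantities can be computed by a linear switched equation, through Chen's iterated integrals [4] and their bilinear realization (see [7]). For a Lipschitz path $x$ starting from $0$ and a binary word $\alpha$, define

$$
I_\emptyset=1,\qquad I_{\alpha0}(x,t)=\int_0^tI_\alpha(x,s)\,ds,\qquad I_{\alpha1}(x,t)=\int_0^tI_\alpha(x,s)\,dx(s).
$$

Let $\mathcal P_k$ be the rational span of the $I_\alpha$ with $|\alpha|=k$, and write $x^{(t)}(s)=x(ts)/t$ for $s\in[0,1]$. The following properties hold by induction on the length of the words. In the last two, $x(t)=\int_0^t\sigma_s\,ds$.

**(P1)** One has $\mathcal P_k\mathcal P_{k'}\subset\mathcal P_{k+k'}$, by integration by parts. Integration in time maps $\mathcal P_k$ into $\mathcal P_{k+1}$.

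**(P2)** If $f\in\mathcal P_k$, then $f(x,t)=t^kf(x^{(t)},1)$.

**(P3)** The vector $(I_\alpha)_{|\alpha|\le k}$ solves an equation $\dot z=G(\gamma)z$ with integer matrices. In particular, each $f\in\mathcal P_k$ and its time derivative are bounded on $[0,T]$ by deterministic constants.

**(P4)** Between jumps, $f\in\mathcal P_k$ is a polynomial in $t$ of degree at most $k$. In mode $0$, its coefficient of $t^k$ is $f(\mathrm{id},1)$, whatever the past. Here $\mathrm{id}$ is the path $s\mapsto s$.

By (P1), expanding the polynomial $\Lambda_{2r+1}$ shows that

$$
\Delta(x,t)=t\,x(t)^\ell\int_0^t\Lambda_{2r+1}\!\left(\frac{x(s)}{x(t)}\right)ds
$$

belongs to $\mathcal P_{\ell+2}$, and that $\Delta/t\in\mathcal P_{\ell+1}$. It is zero when $x(t)=0$ and positive otherwise.

**Proposition 5.** *Let $\Phi$ be a real-valued polynomial expression in $w$. There are $\nu\ge1$ and $f\in\mathcal P_{\nu(\ell+2)}$ such that $\Phi(w[x^{(t)}])=f(x,t)/\Delta(x,t)^\nu$ whenever $x(t)\ne0$.*

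*Proof.* Consider the functions of $(x,t,s)$ of the form

$$
\Delta(x,t)^{-\nu}\sum_jf_j(x,t)\,\tilde f_j(x,ts),
$$

where the sum is finite, $f_j\in\mathcal P_{k_j}$ and $\tilde f_j\in\mathcal P_{\nu(\ell+2)-k_j}$. This class contains the rational constants and the functions $w_j[x^{(t)}](s)$. By (P1), it is stable under sums, products and evaluation at $s=1$. Since $1/t=(\Delta/t)/\Delta$, it also contains $s=(ts)/t$ and is stable under integration in $s$. ∎

### 4.3 Proof of Theorem 2

Throughout the proof, $x(t)=\int_0^t\sigma_s\,ds$. This path has finitely many zeros in $[0,T]$. The letters $c,c'$ denote positive deterministic constants, which may depend on $q$ and $T$.

**Step 1: the system.** By Proposition 5, there are $\nu\ge1$ and $f_1,f_2\in\mathcal P_{\nu(\ell+2)}$ such that, at $w=w[x^{(t)}]$,

$$
S=\frac{f_1}{\Delta^\nu},\qquad 1+R_qS^{\delta+2}=\frac{f_2}{\Delta^\nu}.
$$

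Here $\nu$ and $f_1$ do not depend on $q$, and $f_2$ is polynomial in $q$. When $x(t)\neq0$, we have $f_1,f_2\ge\Delta^\nu>0$, and we write $\rho_t=\rho_q(w[x^{(t)}])=f_1/f_2$. Set

$$
\mu=\kappa\left(60+2\nu(13\ell+3)\right),\qquad F=\Delta^{2\nu}f_1^{\mu},\qquad H=f_2^{\mu},\qquad\text{so that}\quad\theta=\Delta^{2\nu}\rho^\mu\ge0. \tag{9}
$$

Then $F\in\mathcal P_k$ and $H\in\mathcal P_{k'}$ for some $k'<k$.

Both $F$ and $H$ are linear combinations of finitely many terms $q^jI_\alpha$, say with $j\le j_0$. The coefficients are rational and independent of $q$. After multiplying $F$ and $H$ by the same positive integer, they are integers. Take

$$
z=(q^jI_\alpha)_{j\le j_0,\ |\alpha|\le k}.
$$

By (P3), $\dot z=G(\gamma)z$ with integer matrices independent of $q$. Only $z_0$ depends on $q$, and its entries are zero or powers of $q$. The system of the theorem is (4). Assertion (i) follows from (P4) and Remark 2.

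**Step 2: assumption (H).** We first show that $\rho$ is bounded on each trajectory. Cut $[0,T]$ at the jump times and at the zeros of $x$. On each open piece, $\rho$ is a rational function of $t$ without poles, and $(a,b)$ is continuous. If $\rho$ were unbounded, it would tend to $+\infty$ at an endpoint of a piece. By Proposition 3(i) and continuity, $(a,b)$ would then stay within $1/4$ of a single integer point near that endpoint. This would bound $S$, contradicting $\rho\le S$.

By (P3), $|\dot\rho|\le c/f_2^2\le c\,\Delta^{-2\nu}$. Away from the zeros of $x$, we get

$$
|\theta|+|\dot\theta|\le c\,(1+\rho)^\mu. \tag{10}
$$

Since $\rho$ is bounded on the trajectory, $\theta$ tends to $0$ at the zeros of $x$. Thus (H) holds for all $q$ and $T$.

If $W_q$ is finite, Proposition 3(i) bounds $\rho$ by a deterministic constant. Then (10) and Proposition 2(iii) prove assertion (ii).

**Step 3: trajectories on which $\theta$ is large.** Assume now that $W_q$ is infinite, and fix $T>0$ and $\gamma_0$. Take a large $M$ and a function $\hat w$ as in Proposition 3(ii), and let $\hat x$ be given by Proposition 4. Set $L=M^{20}$ and $\varepsilon=T/(8L^2)$.

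Divide $[0,T]$ into $L$ equal cells. The path $t\mapsto T\hat x(t/T)$ is $\frac12$-Lipschitz. Its increment on each cell can therefore be matched by using the slope $\sigma_0$ on a fraction of the cell lying in $[\frac14,\frac34]$, and then the slope $-\sigma_0$. Let $t_1<\dots<t_{2L}=T$ be the right endpoints of these segments. Each segment has length at least $T/(4L)$.

Consider a trajectory such that

$$
N_T=2L,\qquad T_j\in[t_j-\varepsilon,t_j]\quad\text{for }1\le j\le2L. \tag{11}
$$

On $[0,T]$, it satisfies

$$
|x(t)-T\hat x(t/T)|\le\frac{3T}{2L}+4L\varepsilon=\frac{2T}{L}.
$$

Since $x$ is $1$-Lipschitz, it follows that $\|x^{(t)}-\hat x\|_\infty\le4/L\le M^{-19}$ for $t\in[T-T/L,T]$. At these times, Propositions 3(ii) and 4, together with (P2), give

$$
\rho_t\ge M^{1/\kappa},\qquad \Delta(x,t)\ge c\,M^{-13\ell-3}.
$$

By the choice of $\mu$ in (9), $\theta_t\ge cM^{60}=cL^3$ on this interval. As $\theta\ge0$ everywhere, every trajectory satisfying (11) has

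$$
\int_0^T\theta_t\,dt\ge c\,L^2. \tag{12}
$$

**Step 4: the jump factors.** We must also keep the product in (5) away from zero. Where $H\ne0$,

$$
1+\theta^2+\dot\theta=\frac{\Psi}{H^2},\qquad \Psi=F^2+H^2+\dot FH-F\dot H.
$$

Suppose that the $j$-th jump leads from mode $0$ to mode $1$, and fix $T_1,\dots,T_{j-1}$. By (P4), the value of $\Psi$ at this jump is a polynomial in $T_j$. Since $k'<k$, it has degree $2k$ and leading coefficient $F(\mathrm{id},1)^2$. This coefficient is positive and does not depend on the earlier jumps.

Remove from $[t_j-\varepsilon,t_j]$ the zeros of $H$ and the points within $\varepsilon/(8k)$ of a complex root of this polynomial. The remaining set has measure at least $\varepsilon/2$, and on it

$$
|\Psi|\ge F(\mathrm{id},1)^2\left(\frac{\varepsilon}{8k}\right)^{2k}.
$$

By (P3), $H$ is bounded by a deterministic constant. Hence $|1+\theta^2+\dot\theta|\ge L^{-c'}$ for these values of $T_j$, with $c'$ independent of $M$ and $j$.

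Let $\Omega_M$ be the event that (11) holds and that every jump from $0$ to $1$ falls in the corresponding remaining set. On $\{N_T=2L\}$, the ordered jump times have density $e^{-T}$. Integrating successively in $T_{2L},\dots,T_1$ gives

$$
\mathbb P(\Omega_M)\ge e^{-T}(\varepsilon/2)^{2L}.
$$

On $\Omega_M$, the product in (5) has $L$ factors. With (12), we obtain

$$
\mathbb E[\mathcal E_T^2]\ \ge\ e^{-T}\left(\frac{T}{16L^2}\right)^{2L}L^{-2c'L}\exp\left(2cL^2\right).
$$

The right-hand side tends to infinity with $M$, while the left-hand side does not depend on $M$. Thus $\mathbb E[\mathcal E_T^2]=\infty$ for both initial modes. Proposition 2(ii) gives assertion (iii). ∎

### 4.4 Proof of Theorem 3

By Theorem 2, the map $q\mapsto B^0(q)$ reduces "$W_q$ is infinite" to each of the two properties. It remains to show that both are $\Pi^0_2$.

Call a control *elementary* if, for some dyadic grid $t_j=jT2^{-k}$, it is constant on each $(t_j,t_{j+1}]$, with a rational value determined by $\gamma_{t_0},\dots,\gamma_{t_j}$. Call a target elementary if it takes rational values and is determined by the mode on such a grid. Both families can be listed effectively.

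Adapted dyadic step processes are dense among admissible controls. For a grid point $t$, the $\sigma$-field $\mathcal F_t$ is generated by the values of $\gamma$ at the dyadic grid points up to $t$. By martingale convergence, elementary controls and targets are therefore dense. Moreover, $(X_0,u)\mapsto X_T$ is continuous into $\mathbb L^2$.

Approximate controllability is thus equivalent to the following statement: for every $\gamma_0$, every rational $X_0$, every elementary $\xi$ and every integer $l\ge1$, there is an elementary $u$ such that

$$
\mathbb E|X_T-\xi|^2<1/l. \tag{13}
$$

For approximate null-controllability, one keeps only $\xi=0$.

The left-hand side of (13) is a computable real number, uniformly in the data. Indeed, take a common grid for $u$ and $\xi$, and fix the values of the mode at $t_0,\dots,t_j$. On the next cell, $(X,B,1)$ solves a linear switched equation with rational coefficients. Its second moments, restricted to this grid history and to $\{\gamma_t=i\}$, solve a linear differential system with rational coefficients. The expectation in (13) is therefore obtained from finitely many exponentials of rational matrices.

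Consequently, when the strict inequality (13) holds, it can be verified in finitely many steps. Including this number of steps in the existential quantifier gives a $\Pi_2^0$ formula. ∎

**Remark 3.** A $\Pi^0_2$-complete set is not decidable relative to the halting problem, and neither it nor its complement is recursively enumerable. Theorem 3 therefore excludes finite rank tests and terminating subspace recursions. It also excludes criteria of the form "the $k$-th test succeeds for some $k$" or "for all $k$", for any computable sequence of decidable tests. In particular, the failure of controllability cannot always be certified by a finitely described, effectively checkable invariant object.

## 5 Conclusions and Perspectives

For the bimodal systems (1), a scalar gain leads to a criterion that takes $2n$ steps of linear algebra and does not depend on the horizon. A matrix gain allows a positive minimal time, and it makes both approximate controllability properties as hard as their definitions permit. This happens with a single moving actuator, with $B_t$ of constant rank, and although each trajectory of the mode gives a controllable system.

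The dimension in Theorem 2 comes from a universal exponential Diophantine equation. It is very large, and we have not estimated it. Our construction does not settle the case of a single input, of commuting gain matrices, or of exact null-controllability. The first two are natural classes in which to look for extensions of the invariance conditions of [12].
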